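# Convergence of the Iterates of a Finite-Difference Quadratic Regularization Method for Quasi-Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Barbosa, Lopes, Santos, Serra and Silva proposed a nonmonotone multiobjective method whose forward-difference step is proportional to the previous displacement. We ask whether its iterates converge, as those of exact steepest descent do. Assume that the $m$ objectives on $\mathbb R^n$ are quasi-convex with Lipschitz gradients, and read a zero difference step as an exact derivative. We prove that, for every choice of the parameters, the iterates either tend to infinity in norm or converge to a Pareto-critical point along a path of finite length. They converge whenever some point is at least as good as every iterate in every objective. In the convergent case, for fixed $n$, an $\epsilon$-critical point is reached within $\mathcal O(m\epsilon^{-1})$ function evaluations. The proof uses only sufficient decrease and a relative error bound, and requires neither summable errors nor a Kurdyka–Łojasiewicz inequality. The constant in the length bound is independent of $m$, but must grow at least like $\sqrt n$, even for convex quadratics.

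## 1 Introduction

When the gradient method is applied to a smooth convex function that has a minimizer, the whole sequence of iterates converges. The usual proof shows that the distance to each minimizer is nonincreasing up to summable terms, a property called quasi-Fejér monotonicity. The same argument applies to the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)).\tag{1}$$

It gives full convergence of the steepest descent method of [10] for convex objectives [11] and for quasi-convex ones [4], provided that some point is at least as good as all the iterates. The subproblem may be solved inexactly, but the direction must be a combination of the *exact* gradients.

Building on the scalar method of Grapiglia [12], Barbosa et al. [3] replace the Jacobian by forward differences with a step proportional to $\|x_k-x_{k-1}\|$. They prove an $\mathcal O(mn\epsilon^{-2})$ evaluation bound and do not study the convergence of $(x_k)$. The present work asks whether full convergence survives this replacement.

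The difficulty is that the Jacobian error has the order of the previous step. It adds a term of order $\|x_k-x_{k-1}\|\,\|x_k-y\|$ to the Fejér inequality at a point $y$, while the acceptance test controls only the sum of the *squared* steps. To sum these errors, one must already know that the path has finite length.

Two sources of finite length are available in the literature. The first is the Kurdyka–Łojasiewicz (KL) inequality, which tolerates relative errors [1,2]. However, smooth convex functions need not satisfy it [6], and natural descent methods can fail to converge on them [7]. The second is self-contractedness, which gives finite length for exact gradient curves [15,8] and for exact gradient sequences with suitable steps [5]. The relaxation studied in [9] gives finite length in $\mathbb R^n$ when the defect is below $1/n$. These results do not cover a nonmonotone method with relative errors of arbitrary size.

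We show that finite length holds nevertheless. For quasi-convex objectives with Lipschitz gradients, Theorem 1 treats any sequence satisfying a two-step sufficient decrease condition and a relative error condition. Such a sequence either has finite length or tends to infinity in norm. To our knowledge, this is new even for one convex objective and monotone sequences. Theorem 2 applies it to the method of [3], with no smallness condition on the difference step. Proposition 1 shows that, unlike the iterates of the exact method, the finite-difference iterates satisfy no dimension-free bound on their distance from the starting point.

The main tool is an inequality for sequences of affine functions, proved by induction on the dimension. Its potential function is a version of the mean width, used for exact gradient curves by Manselli and Pucci [15]. A different induction on the dimension appears in [17] for self-contracted curves in normed spaces.

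Section 2 fixes the notation. Section 3 proves the geometric inequality and the abstract length bound. Section 4 analyzes the finite-difference method, and Section 5 gives the lower bound.

## 2 Preliminaries and Notations

Let $\mathcal I=\{1,\dots,m\}$, and let $\mathbb B$ be the closed Euclidean unit ball. For a matrix $G\in\mathbb R^{m\times n}$ with rows $G_i$, we follow [3] and write $\|G\|_{2,\infty}=\max_i\|G_i\|$. The point of least norm in $\operatorname{conv}\{G_1,\dots,G_m\}$ is denoted by $\measuredangle G$. Using the same convex weights for two matrices $G$ and $G'$ gives

$$\|\measuredangle G'\|\le\|\measuredangle G\|+\|G-G'\|_{2,\infty}\tag{2}$$

(see [3, Lemma 4]). We set $\delta(x):=\|\measuredangle JF(x)\|$, where $JF$ is the Jacobian of $F$. A point $x$ is *Pareto-critical* if $\delta(x)=0$, and *$\epsilon$-critical* if $\delta(x)\le\epsilon$.

For $h>0$, the forward-difference matrix $D_hF(x)$ has entries $(f_i(x+he_j)-f_i(x))/h$. We put $D_0F:=JF$. If every $\nabla f_i$ is $L$-Lipschitz, then [3, Lemma 6]

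$$\|D_hF(x)-JF(x)\|_{2,\infty}\le\tfrac12\sqrt n\,Lh.\tag{3}$$

For a sequence $(x_k)$ we always write $s_k:=\|x_{k+1}-x_k\|$.

John's theorem [14] states that a convex body in $\mathbb R^n$ contains an ellipsoid whose $n$-fold dilation about its center contains the body. Consider the shortest axis of this ellipsoid. It follows that a compact convex set containing no ball of radius $\omega$ lies in a slab

$$\{u:\ |\langle\nu,u\rangle-\tau|\le n\omega\},\qquad\|\nu\|=1,\ \tau\in\mathbb R.\tag{4}$$

This is also true for sets with empty interior, which lie in a hyperplane.

## 3 Auxiliary results

We make the following assumptions on problem (1).

**A1.** *Every $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.*

**A2.** *Every $f_i$ is quasi-convex, that is, its sublevel sets are convex.*

The first lemma does not involve $F$. It concerns a list of affine functions, each of which exceeds all the later ones at some point. The sum of these excesses is at most an arbitrarily small multiple of the variation of the gradients, plus a term that does not grow with the number of functions.

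**Lemma 1** *For every integer $n\ge0$ and every $\eta\in(0,1]$ there is $C_n(\eta)\ge1$ with the following property. Let $\varphi_1,\dots,\varphi_N$ be affine functions on $\mathbb R^n$ with gradients $z_1,\dots,z_N$. Let $u_1,\dots,u_N\in\mathbb B$ and $\gamma_1,\dots,\gamma_N,D\in\mathbb R$ satisfy*

*(i) $d_l:=\varphi_l(u_l)-\gamma_l\ge0$ for all $l$;*

*(ii) $\varphi_k(u_l)\le\gamma_l$ whenever $k>l$;*

*(iii) $\varphi_k(u_l)\le\gamma_l+D$ for all $k,l$.*

*Then*

$$\sum_{l=1}^Nd_l\le\eta\,\ell+C_n(\eta)D,\qquad\text{where }\ \ell:=\sum_{k=1}^{N-1}\|z_{k+1}-z_k\|.$$

*Proof* By (i) and (iii), $D\ge0$. Define convex functions

$$H_{N+1}:=\max_k\varphi_k-D,\qquad H_k:=\max\{\varphi_k,H_{k+1}\}\quad(k=N,\dots,1).$$

They are nonincreasing in $k$. By this definition and (i)–(iii),

$$H_1-H_{N+1}\equiv D,\qquad H_{l+1}(u_l)\le\gamma_l\le\varphi_l(u_l).\tag{5}$$

If $n=0$, all the functions are constants and $d_l\le H_l-H_{l+1}$. Hence $C_0(\eta)=1$ works.

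Let $n\ge1$ and assume the result in dimension $n-1$. Put

$$C':=C_{n-1}(\eta/3),\qquad\omega:=\frac{\eta}{6nC'},\qquad\xi:=\frac{\eta}{12C'}.$$

*Step 1: division into blocks.* We split $\{1,\dots,N\}$ into consecutive blocks. Suppose that a block starts at $k$, and consider the compact convex sets

$$S(r):=\{u\in\mathbb B:\ H_k(u)\le\varphi_k(u)+r\},\qquad r\ge0.$$

Let $\rho$ be the least $r\ge0$ such that $S(r)$ contains a ball of radius $\omega$. It exists by compactness, since $S(r)=\mathbb B$ for large $r$.

If $\rho=0$, put $j=k+1$. Otherwise, let $j$ be the first index after $k$ with $\|z_j-z_k\|>\rho/4$, or $j=N+1$ if there is none. The block is $I=\{k,\dots,j-1\}$, and the next block starts at $j$. In both cases,

$$\max_{\mathbb B}(\varphi_i-\varphi_k)-\min_{\mathbb B}(\varphi_i-\varphi_k)\le\rho/2\qquad(i\in I).\tag{6}$$

By (i) and (ii), $\varphi_i(u_k)\le\varphi_k(u_k)$ for $i\in I$. So (6) gives $\varphi_i\le\varphi_k+\rho/2$ on $\mathbb B$. For $l\in I$, it follows from (5) that

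$$H_k(u_l)=\max_{k\le i\le l}\varphi_i(u_l)\le\varphi_k(u_l)+\rho/2.$$

Thus $u_l\in S(\rho/2)$. If $\rho>0$, this set contains no ball of radius $\omega$, so the points $u_l$, $l\in I$, lie in a slab of the form (4). If $\rho=0$, there is only one such point, and the same conclusion holds.

*Step 2: reduction of the dimension within a block.* Let $\nu,\tau$ describe this slab, and put $\zeta=n\omega$. Define

$$t_i:=\sum_{r=k}^{i-1}\|z_{r+1}-z_r\|\quad(i\in I),\qquad\ell_I:=t_{j-1},\qquad M_I:=\max_{\mathbb B}(H_k-H_j).$$

On the $(n-1)$-dimensional space $\nu^\perp$, consider the data

$$\tilde\varphi_i(p):=\varphi_i(p+\tau\nu)-\zeta t_i,\qquad\tilde u_l:=u_l-\langle\nu,u_l\rangle\nu,\qquad\tilde\gamma_l:=\tilde\varphi_l(\tilde u_l)-d_l\qquad(i,l\in I).$$

Then $\|\tilde u_l\|\le1$, and (i) holds with the same $d_l$. The gradient of $\tilde\varphi_i$ is the projection of $z_i$, so the new gradients have variation at most $\ell_I$. Since $\|z_i-z_l\|\le|t_i-t_l|$,

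$$\begin{aligned}\tilde\varphi_i(\tilde u_l)-\tilde\gamma_l&=\varphi_i(u_l)-\gamma_l+(\tau-\langle\nu,u_l\rangle)\langle z_i-z_l,\nu\rangle-\zeta(t_i-t_l)\\&\le\varphi_i(u_l)-\gamma_l+\zeta|t_i-t_l|-\zeta(t_i-t_l).\end{aligned}$$

For $i>l$ the last two terms cancel, which gives (ii). For all $i,l\in I$ we have $\varphi_i\le H_k$ and $\gamma_l\ge H_{l+1}(u_l)\ge H_j(u_l)$. This gives (iii) with $M_I+2\zeta\ell_I$ in place of $D$. The induction hypothesis and the identity $2\zeta C'=\eta/3$ yield

$$\sum_{l\in I}d_l\le\frac\eta3\ell_I+C'(M_I+2\zeta\ell_I)=\frac{2\eta}3\ell_I+C'M_I.\tag{7}$$

*Step 3: a bound for $M_I$.* Let $\Delta_I$ be the mean value of the nonnegative function $H_k-H_j$ over $\mathbb B$. We claim that

$$M_I\le\xi\rho+2\Big(\frac5{\xi\omega}\Big)^n\Delta_I.\tag{8}$$

We may assume that $M_I>\xi\rho$. Let $M_I$ be attained at $u^*\in\mathbb B$. Since $H_k(u^*)>H_j(u^*)$, there is $i\in I$ with $H_k(u^*)=\varphi_i(u^*)$. In particular $\varphi_i(u^*)\ge\varphi_k(u^*)$, and (6) gives $\varphi_i\ge\varphi_k-\rho/2$ on $\mathbb B$.

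The function $\chi:=\varphi_i-H_j$ is concave, with $\chi\le H_k-H_j$ and $\chi(u^*)=M_I$. On a ball $B'\subset S(\rho)$ of radius $\omega$,

$$\chi\ge\varphi_k-\rho/2-H_k\ge-3\rho/2.$$

Therefore, on the ball $(1-\xi/5)u^*+(\xi/5)B'\subset\mathbb B$, whose radius is $\xi\omega/5$,

$$\chi\ge\Big(1-\frac\xi5\Big)M_I-\frac3{10}\xi\rho\ge\frac{M_I}2.$$

Hence $\Delta_I\ge\frac12M_I(\xi\omega/5)^n$, which proves (8).

*Step 4: summation.* We have $\sum_I\ell_I\le\ell$ and, by (5), $\sum_I\Delta_I=D$. Every block except the last satisfies $\rho\le4\|z_j-z_k\|$, so these values of $\rho$ add up to at most $4\ell$. For the last block we use $M_I\le D$ instead of (8). Summing (7) gives

$$\sum_{l=1}^Nd_l\le\frac{2\eta}3\ell+4\xi C'\ell+C'\Big[1+2\Big(\frac5{\xi\omega}\Big)^n\Big]D.$$

Since $4\xi C'=\eta/3$, we can take $C_n(\eta)$ to be the coefficient of $D$. □

The next lemma applies this inequality to points chosen in nested convex sets. A rescaling removes the need to assume that the points are bounded.

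**Lemma 2** *Let $K_1\supset K_2\supset\cdots$ be closed convex subsets of $\mathbb R^n$, with $x_k\in K_k$ and $y\in\bigcap_kK_k$. Let $R_1>\|x_1-y\|$ and $R_{k+1}:=R_k+s_k$. Then, for all integers $q,N\ge1$ and all $\eta\in(0,1]$,*

$$\sum_{k=1}^N\frac{\operatorname{dist}(x_k,K_{k+q})}{R_k}\le2q\eta\sum_{k=1}^N\frac{s_k}{R_k}+qC_n(\eta).$$

*Proof* Translate so that $y=0$. Then $\|x_k\|\le R_k$. The points $z_k:=x_k/R_k$ lie in $\mathbb B$ and satisfy

$$\|z_{k+1}-z_k\|\le\frac{s_k}{R_{k+1}}+\frac{\|x_k\|s_k}{R_kR_{k+1}}\le\frac{2s_k}{R_k}.$$

Fix a residue class modulo $q$, and retain its indices $l\le N$ with $x_l\notin K_{l+q}$. For such an index, let $p_l$ be the projection of $x_l$ onto $K_{l+q}$, and put

$$u_l:=\frac{x_l-p_l}{\|x_l-p_l\|},\qquad\gamma_l:=\frac{\langle u_l,p_l\rangle}{R_l},\qquad\varphi_l(u):=\langle z_l,u\rangle.$$

Then $d_l=\operatorname{dist}(x_l,K_{l+q})/R_l$. Moreover, $\langle u_l,x\rangle\le\langle u_l,p_l\rangle$ for all $x\in K_{l+q}$, and the choice $x=0$ gives $\gamma_l\ge0$.

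A later retained index $k$ satisfies $x_k\in K_{l+q}$ and $R_k\ge R_l$. Hence $\varphi_k(u_l)\le\gamma_lR_l/R_k\le\gamma_l$, which is (ii). Condition (iii) holds with $D=1$.

Passing to a subsequence does not increase the variation of $(z_k)$. The result follows by applying Lemma 1 and adding over the $q$ classes. □

### 3.1 Length of descent sequences

We now consider sequences $(x_k)_{k\ge0}$ such that, for some constants $a,b,c>0$ and all $k\ge1$,

$$f_i(x_{k+1})+(a+c)s_k^2\le f_i(x_k)+c\,s_{k-1}^2\qquad(i\in\mathcal I),\tag{9}$$

$$\delta(x_k)\le b\,(s_k+s_{k-1}).\tag{10}$$

These are multiobjective, two-step forms of the conditions used together with the KL inequality in [2,16]. Define

$$\mathcal T:=\{y\in\mathbb R^n:\ f_i(y)\le f_i(x_k)+c\,s_{k-1}^2\ \text{ for all }i\in\mathcal I,\ k\ge1\}.\tag{11}$$

**Theorem 1** *Suppose that A1 and A2 hold and that $(x_k)$ satisfies (9) and (10).*

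*(a) If $\mathcal T\neq\emptyset$, then $(x_k)$ converges to a Pareto-critical point, and*

$$\sum_{k=0}^\infty s_k\le\Gamma\,\big(s_0+\operatorname{dist}(x_1,\mathcal T)\big),\tag{12}$$

*where $\Gamma$ depends only on $n$, $a/c$, $b/c$ and $L/c$.*

*(b) If $\mathcal T=\emptyset$, then $\|x_k\|\to\infty$.*

*Proof* Put $\Phi_i(k):=f_i(x_k)+cs_{k-1}^2$. By (9), $\Phi_i(k+1)\le\Phi_i(k)-as_k^2$. By A2, the sets

$$K_k:=\{x:\ f_i(x)\le\Phi_i(k)\text{ for all }i\in\mathcal I\}$$

are closed, convex and nested. Also, $x_k\in K_k$ and $\bigcap_kK_k=\mathcal T$. Every accumulation point of $(x_k)$ therefore lies in $\mathcal T$, which proves (b).

For (a), define

$$q:=\lceil4c/a\rceil,\quad\varrho:=\max\{1,\sqrt{c/a}\},\quad\kappa:=\frac c{c+b\varrho+L},\quad B_k:=\Big(\frac ac\sum_{l=k}^{k+q-1}s_l^2\Big)^{1/2}.$$

Note that $s_k\le\varrho B_k$. We first show that

$$\operatorname{dist}(x_k,K_{k+q})\ge\kappa\,(B_k-s_{k-1}).\tag{13}$$

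Suppose instead that some $x\in K_{k+q}$ has $r:=\|x-x_k\|<\kappa(B_k-s_{k-1})$. Then $B_k>s_{k-1}$, and for every $i$,

$$f_i(x)\le\Phi_i(k+q)\le f_i(x_k)-c(B_k^2-s_{k-1}^2).$$

Average these inequalities with convex weights $\lambda_i$ such that $\|\sum_i\lambda_i\nabla f_i(x_k)\|=\delta(x_k)$. By (10), $\delta(x_k)\le b\varrho(B_k+s_{k-1})$. Using A1, we obtain

$$c(B_k^2-s_{k-1}^2)\le\delta(x_k)r+\frac L2r^2\le\kappa\Big(b\varrho+\frac L2\Big)(B_k^2-s_{k-1}^2).$$

This contradicts the definition of $\kappa$, and (13) follows.

Fix $y\in\mathcal T$ and any $R_1>s_0+\|x_1-y\|$. Put

$$R_{k+1}:=R_k+s_k,\qquad w_k:=s_k/R_k,\qquad W_N:=\sum_{k=1}^Nw_k.$$

Both $s_{k-1}$ and $\|x_k-y\|$ are at most $R_k$. Since $y\in K_{k+q}$, (13) gives $B_k\le2R_k/\kappa$. Hence $w_k\le2\varrho/\kappa$.

By the Cauchy–Schwarz inequality and $c/a\le q/4$, we have $\sum_{l=k}^{k+q-1}s_l\le\frac q2B_k$. As $(R_k)$ is nondecreasing,

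$$\sum_{k=1}^N\frac{B_k}{R_k}\ge\frac2q\sum_{k=1}^N\sum_{l=k}^{k+q-1}w_l\ge2W_N-2\sum_{l=1}^{q-1}w_l\ge2W_N-\frac{4q\varrho}\kappa.$$

Also, $\sum_{k=1}^Ns_{k-1}/R_k\le1+W_N$. Combining these two estimates with (13) and Lemma 2, for $\eta=\kappa/(4q)$, gives

$$\kappa W_N-\kappa-4q\varrho\le\frac\kappa2W_N+qC_n(\eta).$$

Thus $W_N\le\overline W:=2+\frac{2q}\kappa(4\varrho+C_n(\eta))$ for all $N$, and

$$\sum_{k=0}^Ns_k\le R_{N+1}=R_1\prod_{k=1}^N(1+w_k)\le e^{\overline W}R_1.$$

Taking the infimum over $R_1$ and $y$ proves (12) with $\Gamma=e^{\overline W}$. In particular, $(x_k)$ converges. By (10), $\delta(x_k)\to0$, and $\delta$ is continuous by (2) and A1. Hence the limit is Pareto-critical. □

*Remark 1* The set $\mathcal T$ is nonempty in each of the following cases:

- some $y$ satisfies $f_i(y)\le f_i(x_k)$ for all $i$ and $k$;
- one of the objectives has bounded sublevel sets;
- $m=1$ and $f_1$ has a minimizer.

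*Remark 2* Theorem 1 is not specific to finite differences. Let $m=1$, and let $f_1$ satisfy A1 and A2 and have a minimizer. Consider $x_{k+1}=x_k-P_k\nabla f_1(x_k)$, where the symmetric matrices $P_k$ vary arbitrarily subject to $\mu I\preceq P_k\preceq L^{-1}I$ for some $\mu>0$. Then (9) and (10) hold with $a=c=L/4$ and $b=1/\mu$. The sweeps of cyclic coordinate gradient descent with step $1/L$ satisfy them with $a=c=L/4$ and $b=(1+\sqrt n)L$. Both sequences therefore converge.

## 4 Convergence of the forward finite-difference method

We recall the method of [3], writing $\alpha$ for its trial parameter $2^j\sigma_k$.

**Algorithm 1** (Barbosa et al. [3])

**Step 0.** Choose $x_0\ne x_1$, $\sigma_1>0$, $\theta\in(0,1]$ and $\beta>0$. Set $k:=1$.

**Step 1.** Set $\alpha:=2\sigma_k$ if $\sigma_k<2\sigma_1$, and $\alpha:=\sigma_k$ otherwise.

**Step 1.1.** Set $h:=\beta\sigma_1s_{k-1}/(\sqrt n\,\alpha)$ and $G:=D_hF(x_k)$.

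**Step 1.2.** Find $v$ with $-v\in\operatorname{conv}\{G_1,\dots,G_m\}$ and $\max_i\langle G_i,v\rangle+\frac12\|v\|^2\le-\frac\theta2\|v\|^2$. Set $d:=v/\alpha$.

**Step 1.3.** If

$$f_i(x_k)-f_i(x_k+d)\ge\frac\alpha4\|d\|^2-\frac{\sigma_1}4s_{k-1}^2\qquad(i\in\mathcal I),\tag{14}$$

go to Step 2. Otherwise, double $\alpha$ and return to Step 1.1.

**Step 2.** Set $x_{k+1}:=x_k+d$, $\alpha_k:=\alpha$, $\sigma_{k+1}:=\alpha/2$ and $k:=k+1$. Go to Step 1.

*Remark 3* The choice $v=-\measuredangle G$ is always admissible in Step 1.2. If a zero step occurs, the next value of $h$ is zero and the method of [3] is undefined. Our convention $D_0F=JF$ continues the run in that case. It plays no role in runs without zero steps.

The following lemma verifies (9) and (10). It is a version of [3, Lemmas 7 and 10] that keeps track of $\beta$.

**Lemma 3** *Suppose that A1 holds, and let $\bar\alpha:=\max\{2\sigma_1,2(2+\beta)L\}$. Then every iteration of Algorithm 1 terminates, and $2\sigma_1\le\alpha_k\le\bar\alpha$. Moreover, (9) and (10) hold with $a=c=\sigma_1/4$ and $b=\bar\alpha$.*

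*Proof* By induction, $\sigma_k/\sigma_1$ is a nonnegative integer power of $2$, and the first trial value is $\max\{\sigma_k,2\sigma_1\}$. So every trial has $\alpha\ge2\sigma_1$. By (3),

$$\|G-JF(x_k)\|_{2,\infty}\le Es_{k-1},\qquad E:=\frac{\beta L\sigma_1}{2\alpha}\le\frac{\beta L}4.$$

Step 1.2 gives $\langle G_i,d\rangle\le-\frac\alpha2\|d\|^2$. Hence A1 and Young's inequality yield

$$\begin{aligned}f_i(x_k+d)-f_i(x_k)&\le-\frac\alpha2\|d\|^2+Es_{k-1}\|d\|+\frac L2\|d\|^2\\&\le-\Big(\frac\alpha2-\frac L2-\frac{E^2}{\sigma_1}\Big)\|d\|^2+\frac{\sigma_1}4s_{k-1}^2.\end{aligned}$$

If $\alpha\ge(2+\beta)L$, then $E^2/\sigma_1\le\beta^2L^2/(8\alpha)\le\beta L/8$, and (14) follows. So the iteration terminates. Either the first trial is accepted or $\alpha_k<2(2+\beta)L$, and induction gives $\alpha_k\le\bar\alpha$.

Condition (9) follows from (14) and $\alpha_k\ge2\sigma_1$. Finally, $\|\measuredangle G\|\le\|v\|=\alpha_ks_k$ at the accepted trial. Thus (2) gives $\delta(x_k)\le\alpha_ks_k+\frac{\beta L}4s_{k-1}$, which implies (10). □

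We can now answer the question raised in the introduction.

**Theorem 2** *Suppose that A1 and A2 hold. Let $(x_k)$ be generated by Algorithm 1, with any parameters, any admissible choices in Step 1.2, and the convention of Remark 3. Let $\mathcal T$ be given by (11) with $c=\sigma_1/4$.*

*If $\mathcal T=\emptyset$, then $\|x_k\|\to\infty$. Otherwise, $(x_k)$ converges to a Pareto-critical point $x^*$, and*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le\Gamma R,\qquad R:=\|x_1-x_0\|+\operatorname{dist}(x_1,\mathcal T),$$

*where $\Gamma$ depends only on $n$, $\beta$ and $L/\sigma_1$. If the objectives are convex, then $x^*$ is weakly Pareto optimal.*

*Proof* Apply Lemma 3 and Theorem 1, noting that $a/c$, $b/c$ and $L/c$ depend only on $\beta$ and $L/\sigma_1$. In the convex case, $x^*$ is a stationary point, and hence a minimizer, of a convex combination of the objectives. It is therefore weakly Pareto optimal. □

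Finite length also lowers the exponent of $\epsilon$ in the bound of [3], at the price of a constant that depends on $n$.

**Corollary 1** *In the setting of Theorem 2, suppose that $\mathcal T\ne\emptyset$, and let $\epsilon>0$. Then at most $2\bar\alpha\Gamma R/\epsilon$ iterates $x_k$, $k\ge1$, fail to be $\epsilon$-critical. The first $\epsilon$-critical iterate is generated after at most*

$$m+m(n+1)\Big[\frac{4\bar\alpha\Gamma R}\epsilon+\log_2\frac{\bar\alpha}{2\sigma_1}\Big]$$

*evaluations of scalar objectives.*

*Proof* Summing (10) gives $\sum_{k\ge1}\delta(x_k)\le2\bar\alpha\Gamma R$, which proves the first statement.

Put $\alpha_0:=2\sigma_1$. The first trial value of iteration $k$ is at least $\alpha_{k-1}/2$, so this iteration makes at most $2+\log_2(\alpha_k/\alpha_{k-1})$ trials. Each trial costs at most $m(n+1)$ evaluations, and $F(x_1)$ costs $m$. Summing over the iterations proves the second statement. □

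## 5 Dependence on the dimension

For one convex objective, the exact gradient method with a constant step at most $1/L$ never moves away from a minimizer. Its iterates therefore stay within $2\operatorname{dist}(x_1,\operatorname{argmin}f_1)$ of $x_1$, in every dimension. The next result shows that Algorithm 1 satisfies no bound of this kind, however small $\beta$ is.

The example converts path length into a drift along the solution set. Geometrically spaced eigenvalues were used to produce long gradient paths in [13].

**Proposition 1** *Let $n\ge4$ be a power of $2$, and let $m\ge1$, $\sigma_1=1$, $\theta\in(0,1]$ and $\beta\in(0,4]$. There are convex quadratic objectives with $L=1$, and starting points with $s_0=\operatorname{dist}(x_1,\mathcal T)=1$, for which Algorithm 1 makes no zero step and its limit satisfies*

$$\|x^*-x_1\|\ge\beta\sqrt n/96.$$

*In particular, the constant $\Gamma$ in Theorem 2 cannot be independent of $n$.*

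*Proof* Let $o_1,\dots,o_n$ be the orthonormal Hadamard basis, whose vectors have entries $\pm1/\sqrt n$, with $o_1=(1,\dots,1)/\sqrt n$. Put

$$Q=\sum_{j=2}^{n/2}4^{-j}o_jo_j^T+\sum_{j>n/2}o_jo_j^T,\qquad f_i(x)=\tfrac12\langle Qx,x\rangle\quad(i\in\mathcal I).$$

The kernel of $Q$ is $\mathbb Ro_1$, and all diagonal entries of $Q$ equal the same number $\bar\mu\in[\frac12,1]$. Hence every row of $D_hF(x)$ equals $Qx+\frac12h\bar\mu\sqrt n\,o_1$.

Suppose that $\sigma_k=1$, and write $g=Qx_k$. The first trial has $\alpha=2$ and

$$d=-\tfrac12g-\rho s_{k-1}o_1,\qquad\rho:=\beta\bar\mu/8\in[\beta/16,\,1/2].$$

The left side of (14) is $\frac12\|g\|^2-\frac18\langle Qg,g\rangle\ge\frac38\|g\|^2$. Since $g\perp o_1$, the right side is $\frac18\|g\|^2+(\frac{\rho^2}2-\frac14)s_{k-1}^2\le\frac18\|g\|^2$. So the trial is accepted and $\sigma_{k+1}=1$. By induction,

$$x_{k+1}=x_k-\tfrac12Qx_k-\rho s_{k-1}o_1\qquad(k\ge1).\tag{15}$$

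Take $p=n/2-1$, $x_1=p^{-1/2}\sum_{j=2}^{n/2}o_j$ and $x_0=x_1+o_1$. Then $s_0=1$, and $s_k\ge\rho s_{k-1}>0$ for all $k\ge1$. By (15), $Qx_k\to0$, $f_i(x_k)\to0$ and $s_k\to0$. Thus $\mathcal T=\mathbb Ro_1$ and $\operatorname{dist}(x_1,\mathcal T)=1$.

For $2\le j\le n/2$,

$$\langle x_{t+1},o_j\rangle=p^{-1/2}\big(1-\tfrac124^{-j}\big)^t.$$

Between $t=4^j$ and $t=4^{j+1}$, the last factor falls from at least $1/2$ to at most $e^{-2}$, hence by more than $1/3$. These $p$ ranges of steps do not overlap, so $\sum_ks_k\ge\sqrt p/3\ge\sqrt n/6$. Finally, (15) gives

$$\langle x_1-x^*,o_1\rangle=\rho\sum_{k\ge0}s_k\ge\beta\sqrt n/96.\qquad\square$$

## 6 Conclusion

For quasi-convex objectives with Lipschitz gradients, and with the convention of Remark 3, the finite-difference method of [3] converges whenever some point is at least as good as all its iterates. Its path then has finite length, however large the parameter $\beta$ that scales the difference step. What is lost in comparison with the exact method is dimension-free control of the position of the limit.

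The constant $\Gamma$ given by our induction grows much faster than exponentially in $n$, while Proposition 1 shows only that it must grow like $\sqrt n$. We have not determined its true order. For this reason, Corollary 1 improves the bound of [3] only for fixed $n$ and sufficiently small $\epsilon$.
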